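# Multiplier Rules for Vector-Valued Criteria When the Equality Constraints Have a Thin Range

Claude

*Autonomous unpublished manuscript*

## Introduction

In 1967 Da Cunha and Polak [1, Theorem 7] proved a multiplier rule for the noninferior points $\hat x$ of a vector-valued criterion $f$, subject to $x\in\Omega$ and to $m$ equations $r(x)=0$. If the data are continuously differentiable and $C$ is a conical approximation of $\Omega$ at $\hat x$, then some nonzero pair $(\mu,\eta)$ with $\mu\le0$ makes $\langle\mu,f'(\hat x)x\rangle+\langle\eta,r'(\hat x)x\rangle$ nonpositive on $C$.

The rule has since developed along two lines. The topological line needs differentiability only at $\hat x$ and admits more general approximations (see Halkin [2], Boltyanskii [3], Sussmann [4], Palladino and Rampazzo [5]). The variational line treats closed sets and Lipschitz data (see Clarke [6], Mordukhovich [7]). Bressan [8] showed that the two cannot be freely combined.

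In both lines every equation receives a multiplier, so dependent equations can make the rule empty. If $r'(\hat x)C$ does not span $E^m$, the rule of [1] holds with $\mu=0$ whether or not $\hat x$ is optimal. The usual remedy is a constant rank condition. Janin's condition [9] was weakened by Andreani, Haeser, Schuverdt and Silva [10], and there are versions with set constraints [11], in Banach spaces [12] and for conic programs [13]. These require continuous gradients of the equality constraints near $\hat x$. Conditions of Abadie or Guignard type are weaker, but they postulate the needed relation between the feasible set and its linearization.

We show that constant rank can be replaced by a condition on the size of the *range* of the constraints. Divide the equations into $d$ equations $g=0$ and at most countably many others, $h=0$, all continuous. Let $f$ and $g$ be differentiable at $\hat x$. Then the rule holds for $f$ and $g$ alone in each of three cases:

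- the range of $(g,h)$ has topological dimension at most $d$ at the origin;
- each single pair $(g,h^i)$ has a range with empty interior;
- $h$ has finitely many components and a derivative at $\hat x$ that vanishes on $C$, and the range of $(g,h)$ has lower $(d+1)$-dimensional density less than $1/2$ at the origin.

The theorem of [1] is contained in the case where $h$ is absent. The bounds $d$ and $1/2$ are sharp. In the first two cases $h$ need not be differentiable or Lipschitz, and $h=0$ need not follow from $g=0$. We also carry the last two cases over to the variational line, the third with $h(x)=o(\|x-\hat x\|)$, and give applications to nonlinear programming and optimal control.

Expressing functional dependence through the smallness of a range goes back to Knopp and Schmidt [14]. The dimension theory we use is classical [15], and the choice of a simplex at the start of the main proof follows [1].

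## I. The Multiplier Rule for the Canonical Problem

Inequalities between vectors are componentwise, and $a<b$ means strict inequality in every component. Let $\Omega\subset E^n$, $f:\Omega\to E^p$ and $g:\Omega\to E^d$, where $p\ge1$ and $d\ge0$. Let $h=(h^i)_{i\in I}$ be a finite or countable family of real functions on $\Omega$, possibly empty. We assume that $g$ and all the $h^i$ are continuous, and put $r=(g,h)$. The target space of $r$ carries a metric inducing the product topology, the Euclidean one when $I$ is finite.

**1. Canonical Problem.** A point $x\in\Omega$ is *feasible* if $r(x)=0$. A feasible point $\hat x$ is a *solution* if no feasible $x$ satisfies $f(x)\le f(\hat x)$ and $f(x)\ne f(\hat x)$. It is a *weak solution* if no feasible $x$ satisfies $f(x)<f(\hat x)$.

Every solution is a weak solution. We say that $f$ has the derivative $F$ at $\hat x$ if $f(x)=f(\hat x)+F(x-\hat x)+o(\|x-\hat x\|)$ for $x\in\Omega$.

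A continuous map $\psi$ of a compact metric space $\Gamma$ into a compact convex set $Z$ is *essential* if no continuous map of $\Gamma$ into the relative boundary $\partial Z$ agrees with $\psi$ on $\psi^{-1}(\partial Z)$. Essential maps are onto. By Brouwer's theorem, the identity of $Z$ is essential.

**2. Definition.** *A nonempty convex cone $C$ is a conical approximation of $\Omega$ at $\hat x$ if the following holds. For every simplex $\Delta$ with linearly independent vertices in $C$ and every $\epsilon>0$, there are $\tau\in(0,\epsilon]$, a compact metric space $\Gamma$, an essential map $(x,t):\Gamma\to\Delta\times[0,\tau]$, and a continuous map $\xi:\Gamma\to\Omega$ such that*

$$\|\xi-\hat x-tx\|\le\epsilon t\quad\text{on }\Gamma. \tag{3}$$

**4. Remark.** The definition in [1] asks for a continuous map $\zeta(x)=x+o(x)$ into $\Omega-\hat x$, defined near the vertex of the cone over $\Delta$. Such cones satisfy (2): take $\Gamma=Z=\Delta\times[0,\tau]$ and $\xi=\hat x+\zeta(tx)$, with $\zeta(0)=0$.

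Definition (2) also allows $\xi$ to be a set-valued function on $Z$ with a compact graph $\Gamma$, every neighborhood of which contains the graph of a continuous map. Such functions underlie the generalized differential quotients of [4]. If the projection of $\Gamma$ were inessential, the resulting map into $\partial Z$ would extend to a neighborhood of $\Gamma$. This would give maps $Z\to\partial Z$ arbitrarily close to the identity on $\partial Z$, which is impossible.

The definition is local, so $\Omega$ may always be replaced by its intersection with a neighborhood of $\hat x$.

Our hypotheses concern the values of the constraints at points better than $\hat x$. Put

$$\Omega_-=\{\hat x\}\cup\{x\in\Omega\mid f(x)<f(\hat x)\},\qquad Y=r(\Omega_-). \tag{5}$$

As in [15], $\dim_0Y\le d$ means that $0$ has arbitrarily small open neighborhoods in $Y$ whose boundaries in $Y$ have topological dimension at most $d-1$. The empty set has dimension $-1$. For a subset $Y$ of a Euclidean space we also put

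$$\operatorname{dens}_kY=\liminf_{\rho\to0}\frac{\mathcal H^k(Y\cap B_\rho)}{\omega_k\rho^k}.$$

Here $\mathcal H^k$ is Hausdorff outer measure, $B_\rho$ is the ball of radius $\rho$ about $0$, and $\omega_k$ is the volume of the unit ball of $E^k$.

**6. Theorem.** *Let $\hat x$ be a weak solution and let $C$ be a conical approximation of $\Omega$ at $\hat x$. Let $f$ and $g$ have derivatives $F$ and $G$ at $\hat x$. Suppose that one of the following holds:*

(a) *$\dim_0Y\le d$;*

(b) *for each $i\in I$, the set $(g,h^i)(\Omega_-)$ has no interior point in $E^{d+1}$;*

(c) *$I$ is finite, $h$ has a derivative at $\hat x$ that vanishes on $C$, and $\operatorname{dens}_{d+1}Y<1/2$.*

*Then there are $\mu\in E^p$ and $\eta\in E^d$ such that*

$$\mu\le0,\qquad(\mu,\eta)\ne0,\qquad\langle\mu,Fx\rangle+\langle\eta,Gx\rangle\le0\quad\text{for all }x\in\overline C. \tag{7}$$

We need a variant of the classical Poincaré–Miranda theorem.

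**8. Lemma.** *Let $\Sigma\subset E^d$ be compact and convex with $0$ in its interior, and let $(w,t):\Gamma\to\Sigma\times[0,\tau]$ be essential. Let $\beta$ be a continuous real function on $\Gamma$, negative where $t=0$ and positive where $t=\tau$. Let $\alpha:\beta^{-1}(0)\to E^d$ be continuous, with $\langle\alpha,w\rangle>0$ at every point of its domain where $w\in\partial\Sigma$. Then $\alpha$ has a zero.*

**Proof.** Extend $\alpha$ continuously to $\Gamma$. The function $\beta$ does not vanish on the compact set where $w\in\partial\Sigma$ and $\langle\alpha,w\rangle\le0$. Hence, for large $M$, the map $\alpha_1=\alpha+M|\beta|w$ satisfies $\langle\alpha_1,w\rangle>0$ wherever $w\in\partial\Sigma$. Put

$$\Theta=(\alpha_1,\beta),\qquad\psi=(w,t-\tau/2),\qquad Z=\Sigma\times[-\tau/2,\tau/2].$$

Let $\Gamma_0$ be the closed set of points at which the segment from $\Theta$ to $\psi$ contains $0$. Where $t=0$ or $t=\tau$, the last components of $\Theta$ and $\psi$ have the same strict sign. Where $w\in\partial\Sigma$, their first components both have positive inner product with $w$. Thus $\Gamma_0$ misses $\psi^{-1}(\partial Z)$.

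Choose a continuous $\lambda:\Gamma\to[0,1]$ equal to $0$ on $\Gamma_0$ and to $1$ on $\psi^{-1}(\partial Z)$. If $\Theta$ had no zero, neither would $\lambda\psi+(1-\lambda)\Theta$. Projecting this map radially onto $\partial Z$ would show that $\psi$ is inessential. So $\Theta$ has a zero, and there $\beta=0$ and $\alpha=0$. ∎

**Proof of Theorem (6).** Suppose that (7) has no solution. Then

$$GC=E^d,\quad\text{and some }v\in C\text{ has }Gv=0,\ Fv<0. \tag{9}$$

Indeed, if the convex cone $GC$ were not $E^d$, it would lie in a half-space, and (7) would hold with $\mu=0$. If there were no such $v$, the convex cones $\{(Fx,Gx)\mid x\in C\}$ and $\{(a,0)\mid a<0\}$ would be disjoint, and separating them would give (7).

Choose affinely independent $z_0,\dots,z_d\in E^d$ with sum $0$, and $v_j\in C$ with $Gv_j=z_j$. For small $\delta>0$, the vectors $x_j=v+\delta v_j$ lie in $C$ and satisfy $Fx_j<0$. They are linearly independent: if $\sum a_jx_j=0$, applying $G$ shows that the $a_j$ are equal, and applying $F$ shows that they vanish.

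Let $\Delta$ be the convex hull of the $x_j$. Then $G$ maps $\Delta$ bijectively onto a simplex $\Sigma\subset E^d$ with $0$ in its interior. Apply definition (2) and put $w=Gx$. The map $(w,t):\Gamma\to\Sigma\times[0,\tau]$ is essential. By (3), $\xi=\hat x$ where $t=0$, and elsewhere

$$f(\xi)=f(\hat x)+t(Fx+e_1),\qquad g(\xi)=t(w+e_2), \tag{10}$$

where $e_1,e_2\to0$ uniformly as $\epsilon\to0$. For small $\epsilon$ we therefore have $f(\xi)<f(\hat x)$ wherever $t>0$. Since $\hat x$ is a weak solution,

$$\xi(\Gamma)\subset\Omega_-,\quad\text{and }r(\xi)=0\text{ exactly where }t=0. \tag{11}$$

Since $\|w\|$ is bounded away from zero on $\partial\Sigma$, we may also assume that

$$\langle g(\xi),w\rangle>0\quad\text{where }w\in\partial\Sigma\text{ and }t>0. \tag{12}$$

We now contradict each hypothesis in turn.

*Case (a).* By (11), the values of $r(\xi)$ at $t=\tau$ form a compact subset of $Y\setminus\{0\}$. Choose an open neighborhood $V$ of $0$ in $Y$ whose closure misses this set and whose boundary has dimension at most $d-1$. Put

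$$\beta=\operatorname{dist}(r(\xi),V)-\operatorname{dist}(r(\xi),Y\setminus V).$$

This function has the signs required in (8). The values of $r(\xi)$ on $\beta^{-1}(0)$ form a compact subset $K$ of the boundary of $V$, so $\dim K<d$. By (12) and compactness, there is $c>0$ such that $\langle g(\xi),w\rangle\ge c\|w\|$ wherever $\beta=0$ and $w\in\partial\Sigma$.

A continuous map of a compact metric space of dimension less than $d$ into $E^d$ can be approximated uniformly by continuous maps that omit the value $0$ [15, Theorem VI 1]. For $d=0$ this is vacuous. Apply it to the projection $\pi:K\to E^d$ onto the first $d$ coordinates. We obtain $\tilde\pi:K\to E^d\setminus\{0\}$ with $\|\tilde\pi-\pi\|<c$. Then $\alpha=\tilde\pi(r(\xi))$ satisfies the hypotheses of (8) and has no zero, a contradiction.

*Case (b).* By (11) and compactness, there are a finite set $I_0\subset I$ and $\rho_0>0$ such that the function

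$$\nu=\max\{\|g\|,\ |h^i|\ (i\in I_0)\}$$

satisfies $\nu(\xi)\ge2\rho_0$ where $t=\tau$. By (12), there is $c\in(0,\rho_0)$ such that $\langle g(\xi),w\rangle\ge c\|w\|$ on the compact set where $w\in\partial\Sigma$ and $\nu(\xi)\ge\rho_0$.

For $\|y\|<c$ and $\rho_0<\rho<2\rho_0$, apply (8) with $\beta=\nu(\xi)-\rho$ and $\alpha=g(\xi)-y$. At the resulting point $\|g(\xi)\|<\rho$, so $|h^i(\xi)|=\rho$ for some $i\in I_0$. With $S=\xi(\Gamma)$, we have shown that

$$\{(y,\rho)\mid\|y\|<c,\ \rho_0<\rho<2\rho_0\}\subset\bigcup_{i\in I_0}\big[(g,h^i)(S)\cup(g,-h^i)(S)\big]. \tag{13}$$

Finitely many compact sets cover a nonempty open set, so one of them has an interior point. This contradicts (b).

*Case (c).* In addition to (10), we now have $h(\xi)=te_3$, where $e_3\to0$ uniformly as $\epsilon\to0$. Given $\theta\in(0,1)$, we can therefore choose $\epsilon$ so that

$$\langle g(\xi),w\rangle\ge\theta\,\|r(\xi)\|\,\|w\|\quad\text{where }w\in\partial\Sigma.$$

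Let $\rho_\theta>0$ be the minimum of $\|r(\xi)\|$ at $t=\tau$. Lemma (8), with $\beta=\|r(\xi)\|-\rho$ and $\alpha=g(\xi)-y$, gives

$$0<\rho<\rho_\theta,\ \ \|y\|<\theta\rho\quad\Longrightarrow\quad Y\text{ contains a point }(y,z)\text{ of norm }\rho. \tag{14}$$

The map $(y,z)\mapsto(y,\|z\|)$ preserves norms and has Lipschitz constant $1$, so it does not increase $\mathcal H^{d+1}$. By (14), for $\rho<\rho_\theta$ it maps $Y\cap B_\rho$ onto a set containing

$$\{(y,s)\in E^{d+1}\mid s>0,\ \|y\|<\theta\|(y,s)\|,\ \|(y,s)\|<\rho\}.$$

This sector occupies a fraction of the ball that is independent of $\rho$ and tends to $1/2$ as $\theta\to1$. Hence $\operatorname{dens}_{d+1}Y\ge1/2$, contrary to (c). ∎

We return to the form of the problem in [1], where the equations are not divided in advance. In the next two corollaries, $\hat x$ is a weak solution and $C$ is a conical approximation. The map $r:\Omega\to E^m$ is continuous, and $f,r$ have derivatives $F,A$ at $\hat x$. A *multiplier* is a pair $(\mu,\eta)\in E^p\times E^m$ satisfying (7) with $A$ in place of $G$.

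**15. Corollary.** *If $\dim_0r(\Omega)\le d\le m$, then for every $d$-dimensional subspace $H$ of $E^m$ there is a multiplier with $\eta\in H$.*

**Proof.** Let $g$ and $h$ be the components of $r$ in $H$ and $H^\perp$, and apply case (a). ∎

For $d=m$ the hypothesis is automatic, and we recover [1, Theorem 7].

**16. Definition.** *A set $W\subset E^m$ containing $0$ is $d$-thin if at least one of the following holds: $\dim_0W\le d$; every projection of $W$ onto $d+1$ of the coordinates has empty interior; $\operatorname{dens}_{d+1}W<1/2$.*

**17. Corollary.** *Let $d$ be the dimension of the span of $AC$, and suppose that $r(\Omega)$ is $d$-thin. Then there is a multiplier such that either $\mu\ne0$, or $\langle\eta,Ax\rangle<0$ for some $x\in C$. If $AC$ is a subspace, there is a multiplier with $\mu\ne0$.*

**Proof.** Let $L$ be the span of $AC$. If $AC\ne L$, take $\mu=0$ and a nonzero $\eta\in L$ that is nonpositive on $AC$.

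Suppose that $AC=L$. Under the first or third condition of (16), let $g$ and $h$ be the components of $r$ in $L$ and $L^\perp$. The derivative of $h$ then vanishes on $C$. Under the second condition, choose $d$ coordinates that map $L$ isomorphically onto $E^d$. Let $g$ consist of these components of $r$, and $h$ of the others.

In each case theorem (6) applies and $GC=E^d$. Thus $\mu=0$ in (7) would force $\eta=0$, and so $\mu\ne0$. ∎

## II. Closed Sets and Lipschitz Data

Let $\partial$ and $N$ denote the limiting subdifferential and the limiting normal cone [7, 16]. We keep the notation of (1) and (5). In particular, $h$ is assumed only to be continuous.

**18. Theorem.** *Let $\hat x$ be a weak solution, let $\Omega$ be closed, and let $f$ and $g$ be Lipschitz in a neighborhood of $\hat x$ in $E^n$. Suppose either that condition* (b) *of theorem* (6) *holds, or that*

(c′) *$I$ is finite, $h(x)=o(\|x-\hat x\|)$ on $\Omega$, and $\operatorname{dens}_{d+1}Y<1/2$.*

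*Then there is a nonzero pair $(\mu,\eta)\in E^p\times E^d$ such that*

$$\mu\le0,\qquad0\in\partial\big(-\langle\mu,f\rangle-\langle\eta,g\rangle\big)(\hat x)+N(\hat x,\Omega). \tag{19}$$

**Proof.** We use Mordukhovich's criterion in the following form [16, Theorem 9.43 and Example 9.44]. Let $\Phi$ be Lipschitz near $\hat x$, let $K$ be closed, and let $\Phi(\hat x)\in K$. Suppose that $\lambda=0$ is the only element of $N(\Phi(\hat x),K)$ with $0\in\partial\langle\lambda,\Phi\rangle(\hat x)+N(\hat x,\Omega)$. Then there are $\kappa,a>0$ such that

$$\operatorname{dist}\big(x,\Omega\cap\Phi^{-1}(K+z)\big)\le\kappa\operatorname{dist}(\Phi(x),K+z) \tag{20}$$

whenever $x\in\Omega$, $\|x-\hat x\|\le a$ and $\|z\|\le a$.

Assume that $f(\hat x)=0$ and that no nonzero pair satisfies (19). Then (20) holds for $\Phi=(f,g)$ and $K=\{(b,0)\mid b\le0\}$. We take $a$ so small that $\Phi$ is Lipschitz on a neighborhood of the closed ball of radius $a$ about $\hat x$. Fix a unit vector $e>0$ in $E^p$, and put $\tau=\frac a2\min\{1,1/\kappa\}$.

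Let $\|y\|\le\tau$, and let $k$ be a positive integer. Starting from $\hat x$, apply (20) successively with $z=(-j\tau e/k,\,y)$ for $j=0,\dots,k$. This gives points $x_j\in\Omega$ with

$$g(x_j)=y,\quad f(x_j)\le-\frac{j\tau}{k}e,\quad\|x_0-\hat x\|\le\kappa\|y\|,\quad\|x_{j+1}-x_j\|\le\frac{\kappa\tau}{k}.$$

All of them lie within distance $a$ of $\hat x$. Interpolate linearly and let $k\to\infty$. The Arzelà–Ascoli theorem yields a continuous curve $\gamma_y:[0,\tau]\to\Omega$, in the same ball, with

$$g(\gamma_y(t))=y,\qquad f(\gamma_y(t))\le-te,\qquad\|\gamma_y(0)-\hat x\|\le\kappa\|y\|. \tag{21}$$

These curves end in the compact set $T=\{x\in\Omega\mid\|x-\hat x\|\le a,\ f(x)\le-\tau e\}$, which contains no feasible point.

Suppose that (b) holds. Choose a finite $I_0$ and $\rho_0>0$ so that the function $\nu$ of the preceding proof is at least $2\rho_0$ on $T$. For all small $y$ we have $\nu(\gamma_y(0))<\rho_0$. Hence $\nu(\gamma_y(t))$ takes each value in $(\rho_0,2\rho_0)$ at some $t>0$. This proves (13) for some $c>0$, with

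$$S=\{x\in\Omega\mid\|x-\hat x\|\le a,\ f(x)<0\}.$$

The set $S$ is a countable union of compact sets, so Baire's theorem contradicts (b).

Suppose that (c′) holds. Then $\|r(\gamma_y(0))\|=\|y\|+o(\|y\|)$, while $\|r\|$ has a positive minimum on $T$. For each $\theta<1$, the intermediate value theorem gives (14) with some $\rho_\theta>0$. As before, $\operatorname{dens}_{d+1}Y\ge1/2$, a contradiction. ∎

We make no claim about condition (a) in this setting.

## III. Scope of the Hypotheses

**22. Example.** *The bounds are sharp, even for polynomial data.* Let $\Omega=C=E^d\times E^1$, with points $x=(y,s)$, and put

$$f=s,\qquad g=y,\qquad h=s^2.$$

The origin is the only feasible point, and no nonzero pair satisfies (7) or (19). The set $Y$ is an open half-space together with $0$. Its dimension at $0$ is $d+1$, and its density is exactly $1/2$.

If $d\ge1$ and $h$ is replaced by $\|x\|^{1/2}$, there is still no multiplier, but now $Y\subset\{(y,z)\mid\|y\|\le z^2\}$ has density zero. So the first-order condition on $h$ cannot be omitted from (c) or (c′).

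**23. Example.** *The equations that receive no multiplier need not be redundant.* On $\Omega=E^2$, with points $(s,u)$ and $\hat x=0$, let

$$g=\operatorname{sgn}(s)\,(|s|-u^2)_+,\qquad h=\big((u^2-|s|)_+\big)^{1/4}.$$

Then $g$ has the derivative $(1,0)$ at $0$, while $h$ is neither differentiable nor Lipschitz there. Since $gh=0$, the range lies in the two coordinate axes, and both (a) and (b) hold with $d=1$. Yet $g=0$ defines the region $|s|\le u^2$, and only its boundary is feasible. No argument that expresses $h$ as a function of $g$, as the rank theorem does, can apply.

**24. Example.** *The density condition does not imply constant rank for smooth data.* Let $g=s$ and $h=su$ on a disc of radius $\epsilon<1$ about $\hat x=0$. The range lies in the double wedge $|z|\le\epsilon|y|$, so (c) holds. The Jacobian has rank $1$ at the origin and rank $2$ wherever $s\ne0$.

**25. Example.** *Estimate* (3) *must hold down to $t=0$.* Let $\Omega\subset E^2$ consist of $\hat x=0$ and the lines $u=1/j$, $j=1,2,\dots$. Take $f=s$, $h=u$, $d=0$, and let $C$ be the $s$-axis. At each scale $\delta$, a translate of $C$ by at most $\delta^2$ lies in $\Omega$. Thus $C$ is an approximating cone in the sense of the quasi differential quotients of [5].

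The origin is the only feasible point, and $Y$ is countable, so (a), (b) and (c) all hold. But (7) fails. Cones of this weaker kind, although adequate for the ordinary rule, do not suffice for theorem (6).

## IV. Applications to Nonlinear Programming

Consider the constraints $x\in\Omega$, $q(x)\le0$ and $r(x)=0$, where $q$ and $r$ have finitely many components. Let $f,q,r$ be continuous on $\Omega$, with derivatives $F,Q,A$ at a feasible point $\hat x$. Let $C$ be a conical approximation of $\Omega$ at $\hat x$. By shrinking $\Omega$ and discarding inactive inequalities, we may assume that $q(\hat x)=0$. Put

$$D=\{v\mid Qv\le0,\ Av=0\},\qquad J=\{j\mid Q^jv=0\text{ for all }v\in C\cap D\},\qquad R=(q^J,r).$$

Let $R'$ be the derivative of $R$ at $\hat x$, and let $d$ be the dimension of the span of $R'C$.

**26. Theorem.** *Let $\hat x$ be a weak solution. Suppose that $D$ meets the relative interior of $C$ and that $R(\Omega)$ is $d$-thin. Then there are $\mu\le0$ with $\mu\ne0$, $\sigma\le0$ and $\eta$ such that*

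$$\langle\mu,Fx\rangle+\langle\sigma,Qx\rangle+\langle\eta,Ax\rangle\le0\quad\text{for all }x\in\overline C. \tag{27}$$

**Proof.** By adding finitely many elements of $C\cap D$, we obtain $v_0\in D$ in the relative interior of $C$ with $Q^jv_0<0$ for every $j\notin J$. Since $R'v_0=0$, the cone $R'C$ contains $0$ in its relative interior. It is therefore a subspace.

Suppose that some $v\in C\cap D$ has $Fv<0$. After adding a small multiple of $v_0$, we also have $Q^jv<0$ for $j\notin J$, and $R'v=0$. Now $\hat x$ is a weak solution of the canonical problem with criterion $(f,(q^j)_{j\notin J})$ and constraint $R=0$. Corollary (17) gives a multiplier for this problem whose criterion part is nonzero. The corresponding linear form is positive at $v$, a contradiction.

Thus $F(C\cap D)$ misses the open negative orthant. Separation gives a nonzero $\mu\le0$ with $F^T\mu$ in the polar cone $(C\cap D)^\circ$. Since $D$ is polyhedral and meets the relative interior of $C$, we have $(C\cap D)^\circ=C^\circ+D^\circ$ [17, Theorem 20.1]. By Farkas' lemma, $D^\circ=\{-Q^T\sigma-A^T\eta\mid\sigma\le0\}$. This gives (27). ∎

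For $\Omega=C=E^n$ and continuously differentiable data, the *constant rank of the subspace component* condition of [10] says that the Jacobian of $R$ has rank $d$ near $\hat x$. The rank theorem then puts the local range of $R$ in a $d$-dimensional manifold. So theorem (26) contains the multiplier theorem for that condition.

To obtain nonzero weights for all the criteria, put $D_0=\{v\in D\mid Fv\le0\}$. Let $R_0$ consist of $r$ and those components of $f-f(\hat x)$ and $q$ whose derivatives vanish on $C\cap D_0$. Let $d_0$ be the dimension of the span of $R_0'C$.

**28. Theorem.** *Let $\hat x$ be a solution. If $D_0$ meets the relative interior of $C$ and $R_0(\Omega)$ is $d_0$-thin, then* (27) *holds with $\mu<0$ and $\sigma\le0$.*

**Proof.** Choose $v_0\in D_0$ in the relative interior of $C$, at which every component of $f$ and $q$ not included in $R_0$ has a negative derivative. As before, $R_0'C$ is a subspace.

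Suppose that the remaining components include one of $f$. Since $\hat x$ is a solution, it is then a weak solution of the canonical problem with the remaining components as criterion and with constraint $R_0=0$. Corollary (17) gives a contradiction at $v_0$.

Hence $F$ vanishes on $C\cap D_0$. With $\mathbf 1=(1,\dots,1)$, it follows that $-F^T\mathbf 1\in C^\circ+D_0^\circ$. Farkas' lemma now yields (27) with $\sigma\le0$ and $\mu=-\mathbf 1-\lambda$ for some $\lambda\ge0$. ∎

## V. Applications to Optimal Control

Consider the system

$$x_{i+1}-x_i=\varphi_i(x_i,u_i),\qquad u_i\in U_i,\quad i=0,\dots,k-1, \tag{29}$$

with $x_0$ fixed, terminal constraint $r(x_k)=0\in E^m$, and cost $\sum_ic_i(x_i,u_i)\in E^p$. Assume that $r$, $\varphi_i(\cdot,u)$ and $c_i(\cdot,u)$ are continuously differentiable. As in [1], assume also directional convexity: for each $x$ and each convex combination $(a,v)$ of points $(c_i(x,u),\varphi_i(x,u))$ with $u\in U_i$, some $u'\in U_i$ has $\varphi_i(x,u')=v$ and $c_i(x,u')\le a$.

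Let $(\hat x_i,\hat u_i)$ be a solution, with cost $\hat c$. For $1\le i\le k$, consider the map sending $x_i$ to the pair consisting of the remaining cost and $r(x_k)$, under the controls $\hat u_i,\dots,\hat u_{k-1}$. Let $M_i$ be its derivative at $\hat x_i$. For $u\in U_i$ put

$$\delta_i(u)=\big(c_i(\hat x_i,u)-c_i(\hat x_i,\hat u_i),\,0\big)+M_{i+1}\big(\varphi_i(\hat x_i,u)-\varphi_i(\hat x_i,\hat u_i)\big). \tag{30}$$

Let $d$ be the dimension of the span of the $E^m$-parts of these vectors. Let $W$ be the set of values $r(x_k)$ over all trajectories of (29).

**31. Theorem.** *If $W$ is $d$-thin, there are row vectors $\mu\le0$, $\eta$ and $p_1,\dots,p_k$ such that, with $H_i(x,u)=\mu c_i(x,u)+p_{i+1}\varphi_i(x,u)$:*

(i) *$p_k=\eta\,r'(\hat x_k)$, and $p_i-p_{i+1}=\partial H_i(\hat x_i,\hat u_i)/\partial x$ for $1\le i<k$;*

(ii) *$H_i(\hat x_i,u)\le H_i(\hat x_i,\hat u_i)$ for all $i$ and all $u\in U_i$;*

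(iii) *either $\mu\ne0$, or the inequality in* (ii) *is strict for some $i$ and $u$.*

**Proof.** Let $\Omega$ be the set of pairs $(a,z)$ for which some trajectory has cost at most $a$ and $r(x_k)=z$. Then $(\hat c,0)$ solves the canonical problem with criterion $a$ and constraint $z=0$, and the range of this constraint is $W$. By the Appendix, the convex cone $C$ generated by the vectors (30) is a conical approximation of $\Omega$ at this point.

Take $(\mu,\eta)$ from corollary (17) and put $p_i=(\mu,\eta)M_i$. The chain rule gives (i). Assertions (ii) and (iii) follow from the identity

$$(\mu,\eta)\,\delta_i(u)=H_i(\hat x_i,u)-H_i(\hat x_i,\hat u_i).\qquad∎$$

The addition to the maximum principle is (iii). If $d<m$, as happens when a first integral of the system ties the terminal conditions together, then (i) and (ii) can be satisfied regardless of optimality. One takes $\mu=0$ and a nonzero $\eta$ orthogonal to the $E^m$-parts of (30). Condition (iii) excludes these multipliers.

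## Conclusion

An equality constraint can be left out of the multiplier rule when it does not enlarge the range of the retained constraints by a full dimension. For conical approximations we proved this with three measures of size: topological dimension at a point, empty interior for one additional equation at a time, and, under a first-order condition, density below the sharp value $1/2$. The last two also serve for closed sets and Lipschitz data. These conditions are sufficient, and we do not claim that they are necessary in a given problem. They replace constant rank assumptions without using derivatives of the omitted constraints away from the solution.

## Appendix

**A1. Lemma.** *The cone $C$ in the proof of theorem* (31) *is a conical approximation of $\Omega$ at $(\hat c,0)$.*

**Proof.** Let $\Delta$ have linearly independent vertices $z_l=\sum_{i,j}a^l_{ij}\delta_i(u_{ij})$, where the sums are finite and $a^l_{ij}\ge0$. For parameters $\lambda_{ij}$ near $0$, replace the right side of (29) by

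$$\varphi_i(x_i,\hat u_i)+\sum_j\lambda_{ij}\big(\varphi_i(x_i,u_{ij})-\varphi_i(x_i,\hat u_i)\big),$$

and replace $c_i$ by the analogous combination. Let $\Xi(\lambda)$ be the resulting pair of total cost and $r(x_k)$. The map $\Xi$ is continuously differentiable, $\Xi(0)=(\hat c,0)$, and $\partial\Xi(0)/\partial\lambda_{ij}=\delta_i(u_{ij})$.

Suppose that $\lambda_{ij}\ge0$ and $\sum_j\lambda_{ij}\le1$ for each $i$. Directional convexity, applied at each step, gives admissible controls with the same states and no greater cost. Hence $\Xi(\lambda)\in\Omega$.

For $x=\sum_ls_lz_l\in\Delta$ and small $t\ge0$, put $\lambda_{ij}=t\sum_ls_la^l_{ij}$ and $\xi(x,t)=\Xi(\lambda)$. Then $\xi$ is continuous, takes its values in $\Omega$, and equals $(\hat c,0)+tx+o(t)$ uniformly on $\Delta$. Definition (2) is therefore satisfied with $\Gamma=\Delta\times[0,\tau]$ for small $\tau$. ∎
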